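# Safe Transfer Learning in Semi-parametric Graphical Models: Which Edges Can a Small Target Study Confirm?

Claude

*Autonomous unpublished manuscript*

Transfer learning estimates the graph of a small target study with help from larger auxiliary studies, but an edge found in this way may exist only in the auxiliary population. We ask which edges the $n$ target observations can confirm. The target follows a $p$-dimensional Gaussian copula with unknown marginals, and its latent correlation matrix obeys a known eigenvalue bound. We call a procedure *safe* if it controls the target's false discovery rate, with wrong signs counted as errors, whatever the auxiliary data are. For large $p$ and every model that obeys the eigenvalue bound with a factor two to spare, sparse or not, we determine the best power of a safe procedure given ideal auxiliary data. The characterization holds up to a constant factor in the edge strengths and tolerances that vanish with the nominal level. For bounded-degree graphs with order $p$ edges, the weakest strength that can be confirmed is of order $1/n+n^{-1/2}p^{-1/4}$, far below the single-study threshold $\sqrt{\log p/n}$. For degree $d<n$, the first term remains $1/n$ on banded and block graphs and falls to $1/(n\sqrt d)$ on regular graphs without short cycles. With finite and imperfect auxiliary samples, a polynomial-time rank procedure attains the minimax threshold over the parameter space of He et al. (2022), when the degree is bounded and there are order $p$ strong edges.

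## 1 Introduction

A functional brain network is commonly summarized by a graph whose nodes are brain regions and whose edges are the nonzero entries of a precision matrix $\Omega$. One imaging site rarely scans enough subjects to learn this graph. With $n$ subjects and $p$ regions, edges weaker than $\sqrt{\log p/n}$ cannot in general be found, so it is natural to turn to other sites. Li, Cai and Li (2023) showed how to do this for Gaussian data. He, Li, Hu and Liu (2022) extended their method to the Gaussian copula model of Liu et al. (2009), allowing each site its own unknown marginals. They proved a bound in Frobenius norm, observed much better graph recovery in simulations, and reported connections for a Beijing cohort with the help of a New York cohort.

Such an application raises a question that estimation bounds do not answer: are the reported edges present in Beijing, or only in New York? Assuming that the sites are similar assumes the answer. Yet without that assumption little seems possible. Untrusted data cannot improve a standard test of one hypothesis (Kopp-Schneider et al., 2020) or the rate of an honest confidence interval (Meng and Li, 2026).

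Existing edge procedures stay at the target-only scale. The test statistics of Li, Cai and Li (2023) have standard error of order $n^{-1/2}$ however large the auxiliary sample is. The support recovery theorem of Yang, Zhu and Ren (2027) requires edges stronger than $\sqrt{\log p/n}$.

In this article we show that edges can be confirmed *collectively* far below this scale, and we characterize when. Throughout, the eigenvalues of the target's latent correlation matrix lie in a known interval $[1/\kappa,\kappa]$.

1. We give a rank procedure with finite-sample control of the directional false discovery rate. Its validity requires no sparsity and no similarity between studies (Theorem 4.1).
2. We identify two families of matrices, called masks, that describe what the target sample cannot rule out. Given an accurate proposal, a subgraph can be confirmed if no mask covers more than a small share of it (Theorem 4.2). Conversely, edges covered by a mask cannot be confirmed (Theorem 4.3). The converse holds for large $p$ at every model with eigenvalues in $[2/\kappa,\kappa/2]$, and the two statements match up to constants.
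3. For bounded-degree graphs with order $p$ edges of strength of order $\theta$, and ideal auxiliary data, the necessary and sufficient target sample size is therefore of order
$$\frac1\theta+\frac1{\theta^2\sqrt p},\qquad\text{in place of}\qquad\frac{\log p}{\theta^2}.$$
Theorem 4.4 accounts for the size and the divergence of real auxiliary studies.

The term $1/\theta$ has a simple explanation. An edge of strength $\theta$ can be imitated by a two-step path of strength $\sqrt\theta$ through an unknown third node. The target sample must exclude such paths, which takes $(\sqrt\theta)^{-2}$ observations. Once they are excluded, the proposed edges can be checked in aggregate.

We build on several known ideas. Checking a proposal through an estimated squared distance underlies honest confidence balls (Li, 1989; Robins and van der Vaart, 2006) and intervals with average coverage (Armstrong et al., 2022). It is the source of the exponent $1/4$. Frobenius tests for covariance matrices appear in Cai and Ma (2013), and Bhattacharyya et al. (2024) use them to check external advice. By themselves they reach only strength $n^{-1/2}$ at bounded degree. Gangrade et al. (2020) showed that testing many edge deletions is cheaper than learning in certain Ising models with a common edge weight. The aim of a model-by-model characterization follows Valiant and Valiant (2017).

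Section 2 gives the definitions, Section 3 the procedure and Section 4 the main theorems. Section 5 works out examples and Section 6 concludes. All proofs are in the Appendix.

## 2 Preliminaries

For a matrix $H$, let $H_j$ be its $j$-th column. We write $\|H\|$, $\|H\|_F$ and $\|H\|_{\max}$ for the spectral, Frobenius and entrywise maximum norms, and $\|H\|_1=\max_j\|H_j\|_1$. The symbol $\circ$ is the entrywise product, $\preceq$ is the positive semidefinite order, and trigonometric functions act entrywise. For a pair $e=\{i,j\}$ of distinct nodes and a symmetric $H$, put $H_e=H_{ij}$. The coordinate vectors are $\mathbf e_j$, and $\mathrm{Adj}$ denotes an adjacency matrix.

We fix $\alpha\in(0,1)$, $\kappa\ge4$ and $M\ge2$, and assume $n\ge8$. Unless stated otherwise, $c$, $C$ and $p_0$ are positive constants that depend only on $(\alpha,\kappa,M)$ and may change between occurrences.

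### 2.1 Gaussian copula distribution

We write $x\sim\mathrm{NPN}_p(f,\Sigma)$ if $x_j=f_j^{-1}(z_j)$, where $z\sim N(0,\Sigma)$, $\Sigma$ is a correlation matrix, and each $f_j^{-1}$ is strictly increasing on $\mathbb R$. With $\Omega=\Sigma^{-1}$, the conditional independence graph has edge set $E=\{e:\Omega_e\ne0\}$. Let $\mathcal C(\kappa)$ be the set of correlation matrices with eigenvalues in $[1/\kappa,\kappa]$.

For independent copies $x,x'$, the vector $\xi=\operatorname{sign}(x-x')$ has the law of $\operatorname{sign}(z)$, and $\mathbb E\,\xi\xi^\top=\frac2\pi\arcsin\Sigma$.

### 2.2 Safe transfer learning

A procedure uses the target and auxiliary data to report a set $\widehat E$ of pairs, each with a sign. A reported pair is false if $\Omega_e$ is zero or has the other sign. The false discovery proportion, FDP, is the number of false pairs divided by $\max(|\widehat E|,1)$.

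**Definition 2.1.** A procedure is *safe* if $\mathbb E\,\mathrm{FDP}\le\alpha$ for every $f$, every $\Sigma\in\mathcal C(\kappa)$, and every law of the auxiliary data, which are independent of the target sample.

For a target with $E\neq\emptyset$, let $\mathrm{Pow}(\Omega)$ be the supremum of $\mathbb E|\widehat E\cap E|/|E|$ over safe procedures and over laws of the auxiliary data. The auxiliary data may thus reveal $\Omega$ exactly, but the procedure may not take this on trust. Our bounds on $\mathrm{Pow}(\Omega)$ hold for every $f$.

**Definition 2.2.** A symmetric $p\times p$ matrix $H$ is a *mask* if it satisfies one of
$$\text{(direct)}\quad\sum_{i<j}H_{ij}^4\le\frac1{n^2},\ \ \max_j\|H_j\|_2\le1;\qquad\qquad\text{(indirect)}\quad0\preceq H\preceq I,\ \ \sum_iH_{ii}^2\le\frac p{n^2}.$$
For $t>0$ and a nonempty set $F$ of pairs, the *masked share* of $F$ is
$$\mu_t(\Omega,F)=\max_{H\text{ a mask}}\frac{\#\{e\in F:|\Omega_e|\le t|H_e|\}}{|F|}.$$

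Direct masks describe random changes to the edges themselves. Indirect masks describe dependence routed through other nodes.

## 3 Methodology

He et al. (2022) hold out part of the target sample for an aggregation step. We use the held-out part to confirm edges. Let $r=\lfloor n/4\rfloor$ and hold out $x_1,\dots,x_{2r}$.

A *proposal* consists of a matrix $\widetilde\Omega$ with $\widetilde\Sigma=\widetilde\Omega^{-1}\in\mathcal C(\kappa^2)$ and a set $F$ of $m\ge1$ pairs on which $\widetilde\Omega_e\ne0$. We also choose nonnegative weights $v\in\mathbb R^F$ and $w\in\mathbb R^p$ with $\|v\|_2=\|w\|_2=1$. Neither the proposal nor the weights may use the held-out observations.

### 3.1 Rank-based estimators

For $t\le r$, put
$$\xi_t=\operatorname{sign}(x_{2t}-x_{2t-1}),\qquad Z_t=\tfrac\pi2\xi_t\xi_t^\top-\arcsin\widetilde\Sigma .$$
Given the proposal, the $Z_t$ are independent with mean $U=\arcsin\Sigma-\arcsin\widetilde\Sigma$. Let $J=\cos(\arcsin\widetilde\Sigma)$ and $W=\widetilde\Omega\operatorname{diag}(w)\widetilde\Omega$. Define the bilinear forms
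$$q_1(Z,Z')=\sum_{e\in F}v_e\,[\widetilde\Omega(J\circ Z)\widetilde\Omega]_e\,[\widetilde\Omega(J\circ Z')\widetilde\Omega]_e,$$
$$q_2(Z,Z')=\operatorname{tr}\{(J\circ Z)W(J\circ Z')^\top\}+\operatorname{tr}\{Z\operatorname{diag}(W)Z'^\top\},$$
where $\operatorname{diag}(W)$ is the diagonal part of $W$. We bound $Q_j=q_j(U,U)$ from above by
$$\overline Q_j=(2\widehat Q_j+a_j)_+,\qquad\widehat Q_j=\frac1{r(r-1)}\sum_{t\ne t'}q_j(Z_t,Z_{t'}),$$
where $a_1=576\kappa^{11}/(r\alpha)$ and $a_2=\sqrt p\,a_1$.

To construct a proposal we use the sine-transformed Kendall matrices $\sin(\pi\widehat\tau/2)$, with unit diagonal (Liu et al., 2012; Xue and Zou, 2012). Let $\widehat S$ be this matrix for the remaining $n-2r$ target observations, and $\widehat S^{(k)}$ the one for auxiliary study $k$, of size $n_k$. For a set $\mathcal A$ of studies believed to be informative, put $n_{\mathcal A}=\sum_{k\in\mathcal A}n_k$ and $\widehat S^{\mathcal A}=\sum_{k\in\mathcal A}(n_k/n_{\mathcal A})\widehat S^{(k)}$.

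### 3.2 The confirmation algorithm

The algorithm takes a sparsity level $s$ and a strength $\theta$. Set $\lambda_0=13\sqrt{\log p/(n-2r)}$, $\lambda_{\mathcal A}=13\sqrt{\log p/n_{\mathcal A}}$ and $L=\kappa^{10}$.

**Step 1.** For each $j$, minimize $\|g\|_1$ over $(\omega,g)$ subject to
$$\|\omega\|_1\le M,\qquad\|\widehat S\omega-\mathbf e_j\|_\infty\le M\lambda_0,\qquad\|\widehat S^{\mathcal A}\omega-\mathbf e_j-g\|_\infty\le M\lambda_{\mathcal A}.$$
Let $\check\Omega_j$ keep the $s$ entries of the solution $\omega$ that are largest in absolute value. This program combines the moment equations of Li, Cai and Li (2023).

**Step 2.** Let $\overline\Omega$ be the Frobenius projection of $\check\Omega$ onto the symmetric matrices with eigenvalues in $[1/\kappa,\kappa]$. Put $\widetilde\Omega=D\overline\Omega D$, where $D=\operatorname{diag}(\overline\Omega^{-1})^{1/2}$, and
$$F=\big\{\{i,j\}:\check\Omega_{ij}\check\Omega_{ji}\ne0,\ |\widetilde\Omega_{ij}|\ge\theta/2\big\}.$$
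Report nothing if Step 1 is infeasible or $F$ is empty.

**Step 3.** For symmetric $H$ let $\mathcal N(H)=\#\{e\in F:|\widetilde\Omega_e|\le3|H_e|\}$. Define
$$\mathcal R_1(Q)=\Big\{H:\max_j\|H_j\|_2\le L,\ \sum_{e\in F}v_eH_e^2\le Q\Big\},\qquad\mathcal R_2(Q)=\Big\{H:0\preceq H\preceq LI,\ \sum_iw_iH_{ii}\le LQ\Big\},$$
$$\widehat{\mathcal N}=\max_{\mathcal R_1(\overline Q_1)}\mathcal N+2\max_{\mathcal R_2(\overline Q_2)}\mathcal N .$$
If $\widehat{\mathcal N}\le\alpha m/2$, report $F$ with the signs of $\widetilde\Omega$. Otherwise report nothing.

**Remark 3.1** (Explicit version). Let $\mathbf d$ be the degree vector of $F$ and $\theta_F=\min_{e\in F}|\widetilde\Omega_e|$. Take $v_e=m^{-1/2}$ and $w=\mathbf d/\|\mathbf d\|_2$. A positive semidefinite $H$ has $|H_{ij}|\le(H_{ii}+H_{jj})/2$, so Markov's inequality gives
$$\widehat{\mathcal N}\le\frac{9\sqrt m\,\overline Q_1}{\theta_F^2}+\frac{3L\|\mathbf d\|_2\,\overline Q_2}{\theta_F}.\tag{3.1}$$
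The *explicit version* of the algorithm uses the right side of (3.1) in place of $\widehat{\mathcal N}$. It runs in polynomial time.

## 4 Theoretical results

**Assumption A.** The target observations are i.i.d. $\mathrm{NPN}_p(f,\Sigma)$ with $\Sigma\in\mathcal C(\kappa)$, and are independent of the auxiliary data.

**Assumption B.** We have $\|\Omega\|_1\le M$. The studies $k\in\mathcal A$ are independent i.i.d. samples of sizes $n_k\ge2$ from $\mathrm{NPN}_p(f^{(k)},\Sigma^{(k)})$, and $1\le|\mathcal A|\le\sqrt{n_{\mathcal A}}$.

Assumption A is in force throughout. Among the results of this section, only Theorem 4.4 uses Assumption B.

**Theorem 4.1** (Validity). For any proposal and weights, with probability at least $1-\alpha/2$ the number of false pairs in $F$ is at most $\widehat{\mathcal N}$. Hence Step 3 and its explicit version are safe, however the proposal was obtained.

The next two theorems are the main result.

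**Theorem 4.2** (Unmasked subgraphs can be confirmed). There is a constant $C$ such that, for any proposal with $\mu_C(\widetilde\Omega,F)\le\alpha/12$, one can choose weights from the proposal alone with the following property. Whenever $\|\widetilde\Omega-\Omega\|_F\le n^{-1/2}$, Step 3 reports $F$ with probability at least $1-\alpha$.

**Theorem 4.3** (Masked edges cannot be confirmed). There are constants $c$ and $p_0$ such that the following holds for $p\ge p_0$, every $\Sigma\in\mathcal C(\kappa/2)$, every $f$ and every law of the auxiliary data. Let $H$ be a mask, and let $T$ be a nonempty set of edges with $|\Omega_e|\le c|H_e|$ on $T$. Then every safe procedure satisfies
$$\mathbb E\,\frac{|\widehat E\cap T|}{\max(|\widehat E|,|T|)}\le3\alpha .$$

Theorem 4.3 is not restricted to rank procedures. To combine the two theorems, let
$$\Pi_{t,\beta}(\Omega)=\max\{|F|/|E|:\ F\subseteq E,\ \mu_t(\Omega,F)\le\beta\},$$
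with value zero if no nonempty $F$ qualifies.

**Corollary 4.1** (Optimal power at every model). If $p\ge p_0$, $\Sigma\in\mathcal C(\kappa/2)$ and $E\ne\emptyset$, then
$$\Pi_{C,\alpha/12}(\Omega)-\alpha\ \le\ \mathrm{Pow}(\Omega)\ \le\ \Pi_{c,3\alpha^{1/3}}(\Omega)+3\alpha^{1/3}.$$
Moreover, $\mathrm{Pow}(\Omega)\le1-\mu_c(\Omega,E)+4\alpha$.

We now turn to auxiliary studies of finite size that differ from the target. Let $\Delta^{(k)}=\Omega\Sigma^{(k)}-I$. The parameter space of He et al. (2022) requires
$$\max_j\|\Omega_j\|_0\le s,\qquad\|\Delta^{(k)}\|_1+\|(\Delta^{(k)})^\top\|_1\le h\quad(k\in\mathcal A).$$
Let $\mathbb G(s,h,\theta)$ consist of its members that satisfy Assumptions A and B and for which $E_\theta=\{e:|\Omega_e|\ge\theta\}$ has at least $ps/8$ elements. On this class, power means $\mathbb E|\widehat E\cap E_\theta|/|E_\theta|$. Put $\delta_n=h\wedge\sqrt{\log p/n}$ and
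$$\theta^*(u)=\min\bigg\{\sqrt{\frac{\log p}n},\ \sqrt{\frac{\log p}{n_{\mathcal A}}}+u\bigg\}+\frac1{\sqrt n\,(ps)^{1/4}}+\frac1n .$$

**Theorem 4.4** (Minimax threshold). Let $p\ge p_0$.

(i) If $\theta\ge C\theta^*(\sqrt{h\delta_n/s})$, the explicit version of the algorithm has power at least $1-\alpha$ throughout $\mathbb G(s,h,\theta)$.

(ii) If $2\le s\le\sqrt p$ and $\theta\le c\min\{\theta^*(h/s),1/s\}$, every safe procedure has power at most $4\alpha$ at some member of $\mathbb G(s,h,\theta)$.

The cap $1/s$ in (ii) is natural, since the class is empty when $s\theta>4M$. The two values of $\theta^*$ have the same order if $s$ is bounded or if $h\le\sqrt{s\log p/n_{\mathcal A}}$. For bounded $s$ the threshold is
$$\min\bigg\{\sqrt{\frac{\log p}n},\ \ h+\sqrt{\frac{\log p}{n_{\mathcal A}}}+\frac1{\sqrt n\,p^{1/4}}+\frac1n\bigg\}.$$
The algorithm does not use $h$, and the theorem does not need the condition $s^2\log p\lesssim n$ of He et al. (2022). A poor choice of $\mathcal A$, $s$, $M$ or $\theta$ can cost power but not validity.

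## 5 Examples

The masked share can be computed for familiar graphs, including the banded and block designs in the simulations of He et al. (2022).

**Corollary 5.1.** Let $p\ge p_0$, $\Sigma\in\mathcal C(\kappa/2)$ and $m=|E|\ge1$. Put $\theta_E=n^{-1/2}m^{-1/4}+b$, with $b$ as follows.

| | Graph $E$ | $b$ |
|---|---|---|
| (a) | Any graph with degrees at most a fixed $d$ | $\min\{1,\ n^{-1}\sqrt{p/m}\}$ |
| (b) | A band of width $d$, or disjoint $(d+1)$-cliques covering all nodes, with $d<\min(n,p)$ | $1/n$ |
| (c) | A $d$-regular graph with $d<n$ and no cycle of length at most $2\lceil\log n\rceil$ | $1/(n\sqrt d)$ |

If all edges have $|\Omega_e|\ge C\theta_E$, then $\mathrm{Pow}(\Omega)\ge1-\alpha$. If all edges have $|\Omega_e|\le c\theta_E$, then $\mathrm{Pow}(\Omega)\le4\alpha$. The constants depend on $d$ only in case (a).

Graphs with the same size and degree can therefore have different thresholds. In a clique, one hidden factor can imitate many edges at once, and this is impossible in a graph without short cycles.

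The alternatives behind Theorem 4.3 may be dense, and they reverse edges rather than delete them. The next result shows that the rate $1/n$ depends on neither feature.

**Proposition 5.1.** Let the target be Gaussian with $\lfloor p/3\rfloor$ disjoint pairs of correlation $\theta\in(0,1/(8n)]$, all other correlations being zero. Suppose that a procedure controls the ordinary false discovery rate at level $\alpha$, for arbitrary auxiliary data, on Gaussian targets in $\mathcal C(2)$ whose graph is a forest of maximum degree two. Then, for any auxiliary data,
$$\mathbb P(\widehat E\ne\emptyset)\le2\alpha+2\sqrt{n\theta}.$$

## 6 Conclusion

Under an eigenvalue bound, untrusted auxiliary studies allow a target study to confirm edges well below its own standard error. Unknown marginals do not change the order of the threshold, which two families of masks describe at every model.

Three limitations remain. Our constants are very conservative, so practical use would need a sharper calibration. We do not know how to run the general form of Step 3 with optimal weights in polynomial time. Finally, for growing $s$, the divergence terms in Theorem 4.4 can differ by a factor of up to $\sqrt s$.

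## APPENDIX: PROOFS OF MAIN THEOREMS

### A.1 Some useful lemmas

The first four lemmas serve the upper bounds and the fifth serves the lower bounds.

**Lemma A.1.** Given the proposal and weights, with probability at least $1-\alpha/2$,
$$Q_j\le\overline Q_j\le3Q_j+2a_j\qquad(j=1,2).$$

**Lemma A.2.** We have $\Omega=\widetilde\Omega-A+B^+-B^-$ with $A\in\mathcal R_1(Q_1)$ and $B^\pm\in\mathcal R_2(Q_2)$. Moreover,
$$Q_1\le C\|v\|_\infty\|\widetilde\Omega-\Omega\|_F^2,\qquad Q_2\le C\|w\|_\infty\|\widetilde\Omega-\Omega\|_F^2 .$$

**Lemma A.3.** Consider either of the following choices:

- $\mathcal K=\{H=H^\top:\max_j\|H_j\|_2\le L\}$ and $\chi(H)=(H_e^2)_{e\in F}$;
- $\mathcal K=\{H:0\preceq H\preceq LI\}$ and $\chi(H)=(H_{ii})_{i\le p}$.

Let $\beta,R>0$, and suppose that $\mathcal N(H)\le\beta m$ for all $H\in\mathcal K$ with $\|\chi(H)\|_2\le R$. Then there is a nonnegative unit vector $u$ such that $\mathcal N(H)\le2\beta m$ for all $H\in\mathcal K$ with $\langle u,\chi(H)\rangle\le\beta R/2$.

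**Lemma A.4.** Let $p\ge3$ and $\rho=\min\{\sqrt{\log p/n},\sqrt{\log p/n_{\mathcal A}}+\sqrt{h\delta_n/s}\}$. On $\mathbb G(s,h,\theta)$, with probability at least $1-2p^{-3}$, Step 1 is feasible and
$$\|\check\Omega-\Omega\|_F^2+\|\widetilde\Omega-\Omega\|_F^2\le Cps\rho^2 .$$

Write $\mathbb E_S$ for expectation when the latent target sample is $N(0,S)^{\otimes n}$.

**Lemma A.5.** Let $\Sigma\in\mathcal C(\kappa/2)$ and let $T$ be a nonempty set of edges. Suppose there are a random covariance matrix $\Sigma'$, an event $\mathcal G$, and events $\mathcal E_{e,\sigma}$ for $e\in T$ and $\sigma=\pm1$, such that:

(a) $\mathbb P(\mathcal G)\ge1-\zeta$, and $\frac23\Sigma\preceq\Sigma'\preceq\frac43\Sigma$ on $\mathcal G$;

(b) $\sigma(\Sigma'^{-1})_e\le0$ on $\mathcal G\cap\mathcal E_{e,\sigma}$;

(c) $\mathbb E[\mathbf 1_{\mathcal E_{e,\sigma}}\mathbb E_{\Sigma'}\phi]\ge\frac12\mathbb E_\Sigma\phi-\zeta$ for every $[0,1]$-valued function $\phi$ of the latent sample.

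Then every safe procedure has $\mathbb E_\Sigma\big[|\widehat E\cap T|/\max(|\widehat E|,|T|)\big]\le2\alpha+8\zeta$.

We also use a standard Gaussian integral. If $\|A_1\|,\|A_2\|<1$ and $\ell_j$ is the likelihood ratio of $N(0,I+A_j)$ to $N(0,I)$, then under $N(0,I)$,
$$\mathbb E\,\ell_1\ell_2=\det(I-A_1A_2)^{-1/2}.\tag{A.1}$$
For a mixture, $1+\chi^2$ is the average of this kernel over two independent draws from the prior. The total variation distance is at most $\sqrt{\chi^2}/2$.

### A.2 Proof of Theorem 4.1

A false pair $e\in F$ has $|\widetilde\Omega_e|\le|\widetilde\Omega_e-\Omega_e|$. By Lemma A.2, it is counted by one of $\mathcal N(A)$, $\mathcal N(B^+)$ and $\mathcal N(B^-)$. On the event of Lemma A.1, the sum of these counts is at most $\widehat{\mathcal N}$. Hence $\mathrm{FDP}\le\alpha/2$ on that event, and $\mathbb E\,\mathrm{FDP}\le\alpha$. The same argument applies to any upper bound for $\widehat{\mathcal N}$. ∎

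### A.3 Proof of Theorem 4.2

Let $\beta=\alpha/12$, and suppose that $\mu_{3t}(\widetilde\Omega,F)\le\beta$ for some $t\ge L$.

If $H$ lies in the first set $\mathcal K$ of Lemma A.3 and $\|\chi(H)\|_2\le t^2/n$, then $H/t$, set to zero outside $F$, is a direct mask. If $H$ lies in the second set and $\|\chi(H)\|_2\le t\sqrt p/n$, then $H/t$ is an indirect mask. In both cases $\mathcal N(H)\le\beta m$.

Lemma A.3 therefore supplies weights $v$ and $w$ for which $\widehat{\mathcal N}\le6\beta m=\alpha m/2$ as soon as
$$\overline Q_1\le\frac{\beta t^2}{2n},\qquad L\overline Q_2\le\frac{\beta t\sqrt p}{2n}.$$
If $\|\widetilde\Omega-\Omega\|_F^2\le1/n$, Lemmas A.1 and A.2 give $\overline Q_1\le C'/n$ and $\overline Q_2\le C'\sqrt p/n$ with probability at least $1-\alpha/2$. The constant $C'$ does not depend on $t$, so a large constant $t$ suffices. ∎

### A.4 Proof of Theorem 4.3

Put $\zeta=\alpha/20$ and $p_0=\lceil1/\zeta\rceil$. Let $\lambda\in(0,1)$ be sufficiently small in terms of $(\alpha,\kappa)$, and take $c=\lambda^2$. We verify the conditions of Lemma A.5 for each kind of mask.

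**Direct masks.** We let the covariance matrix move as a martingale, so that it has no first-order effect on the law of the data. Similar Itô interpolations are used for spin glasses (Comets and Neveu, 1995).

*Construction.* For $e=\{i,j\}$, let $P_e=\mathbf e_i\mathbf e_j^\top+\mathbf e_j\mathbf e_i^\top$ and $\gamma_e=\lambda|H_e|$. Let $\omega_e(t)$ be independent Brownian motions and $X_t=\sum_e\gamma_e\omega_e(t)P_e$. Solve
$$d\Sigma_t=-\Sigma_t\,(dX_t)\,\Sigma_t,\qquad\Sigma_0=\Sigma,$$
up to $\tau=1\wedge\inf\{t:\|\Sigma_t^{-1}-\Omega\|\ge1/(2\kappa)\}$, and put $\Sigma'=\Sigma_\tau$. Since $\Omega\succeq(2/\kappa)I$, we have $\frac45\Sigma\preceq\Sigma_t\preceq\frac43\Sigma$ up to time $\tau$. The coefficients are smooth on this compact set, so the solution exists.

*Conditions (a) and (b).* By Itô's formula,
$$d(\Sigma_t^{-1})=dX_t+\sum_e\gamma_e^2P_e\Sigma_tP_e\,dt .$$
The entries of $\Sigma_t$ are at most $4/3$ in absolute value. The drift therefore has absolute row sums at most $3\lambda^2$, and its entry $e$ has absolute value $\gamma_e^2|(\Sigma_t)_e|\le2\lambda\gamma_e$.

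Latała (2005) proved that a matrix $Y$ with independent centered entries satisfies, for an absolute constant $C$,
$$\mathbb E\|Y\|\le C\Big\{\max_i\Big(\sum_j\mathbb EY_{ij}^2\Big)^{1/2}+\max_j\Big(\sum_i\mathbb EY_{ij}^2\Big)^{1/2}+\Big(\sum_{i,j}\mathbb EY_{ij}^4\Big)^{1/4}\Big\}.$$
Applied to the upper triangle of $X_1$, this gives $\mathbb E\|X_1\|\le C\lambda$. By Doob's inequality, the event $\mathcal G=\{\sup_{t\le1}\|X_t\|<1/(4\kappa)\}$ has probability at least $1-\zeta$ for small $\lambda$. This gives (a).

On $\mathcal G$ we have $\tau=1$. Since $|\Omega_e|\le\lambda\gamma_e$ for $e\in T$, condition (b) holds with $\mathcal E_{e,\sigma}=\{\sigma\omega_e(1)\le-3\lambda\}$.

*Condition (c).* Let $\Psi_t$ be the conditional probability of $\mathcal E_{e,\sigma}$ at time $t$. Then $\Psi_0\ge\frac12-2\lambda$ and $d\Psi_t=\psi_t\,d\omega_e(t)$, with $\mathbb E\int_0^1\psi_t^2dt\le\frac14$. Put $u(S)=\mathbb E_S\phi$. Let $\partial_g^ku(S)$ be the $k$-th derivative of $a\mapsto u(S-aSP_gS)$ at $a=0$. Itô's formula gives
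$$\mathbb E[\mathbf 1_{\mathcal E_{e,\sigma}}u(\Sigma_\tau)]=\Psi_0u(\Sigma)+\mathbb E\int_0^\tau\Big\{\frac{\Psi_t}2\sum_g\gamma_g^2\partial_g^2u(\Sigma_t)+\psi_t\gamma_e\partial_eu(\Sigma_t)\Big\}dt.\tag{A.2}$$

Fix $S=\Sigma_t$. Let $\ell_g(a)$ be the likelihood ratio of the sample under $S-aSP_gS$ to that under $S$. For $g=\{i,j\}$ and $g'=\{k,l\}$, the matrix $P_gSP_{g'}S$ has rank at most two, and (A.1) yields
$$\mathbb E_S\,\ell_g(a)\ell_{g'}(b)=\big\{1-ab\,K_{gg'}+a^2b^2(S_{ik}S_{jl}-S_{il}S_{jk})^2\big\}^{-n/2},$$
where $K_{gg'}=2(S_{ik}S_{jl}+S_{il}S_{jk})$. Differentiating at zero,
$$\mathbb E_S\,\ell_e'(0)^2=\tfrac n2K_{ee}\le4n,\qquad\mathbb E_S\,\ell_g''(0)\ell_{g'}''(0)\le\tfrac{n(n+2)}2K_{gg'}^2\le n^2K_{gg'}^2 .$$
Also $\sum_{g'}K_{gg'}^2\le8\|S_i\|_2^2\|S_j\|_2^2\le8\kappa^4$. The Cauchy–Schwarz inequality and the bound $\gamma_g^2\gamma_{g'}^2\le(\gamma_g^4+\gamma_{g'}^4)/2$ now give
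$$\Big|\sum_g\gamma_g^2\partial_g^2u\Big|\le\Big(8\kappa^4n^2\sum_g\gamma_g^4\Big)^{1/2}\le3\kappa^2\lambda^2,\qquad|\gamma_e\partial_eu|\le2\sqrt n\,\gamma_e\le2\lambda .$$
Thus (A.2) is at least $\frac12u(\Sigma)-3\lambda-2\kappa^2\lambda^2$. This proves (c) for small $\lambda$, and Lemma A.5 gives the claim.

**Indirect masks.** We hide the change in a dense random regression, as in lower bounds for regression testing (Ingster et al., 2010). We also randomize signs, so that only the diagonal of $H$ remains visible.

*Construction.* Let $O$ be the $q=\lceil\zeta p\rceil$ nodes of smallest degree in $T$, and let $\mathcal I$ be the other nodes. At most $4\zeta|T|$ edges of $T$ touch $O$. Let $T'$ be the rest of $T$.

Put $V=(\Omega_{\mathcal{II}})^{-1}$, so that $\|V\|\le\kappa$. Under $\Sigma$, the vectors
$$y=\Sigma_{OO}^{-1/2}z_O,\qquad u=V^{-1/2}\big(z_{\mathcal I}-\Sigma_{\mathcal IO}\Sigma_{OO}^{-1}z_O\big)$$
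are independent and standard normal. We keep this linear change of variables fixed.

Let $B=\lambda H_{\mathcal{II}}$, let $\epsilon$ be a uniform sign vector, and put
$$B_\epsilon=B\circ\epsilon\epsilon^\top,\qquad\Lambda_\epsilon=I-(I+V^{1/2}B_\epsilon V^{1/2})^{-1}.$$
Then $0\preceq\Lambda_\epsilon\preceq V^{1/2}B_\epsilon V^{1/2}$. Since $\|H\|\le\operatorname{tr}H\le p/n$, we have $\|\Lambda_\epsilon\|\le\kappa\lambda\min(1,p/n)$.

Draw an independent $|\mathcal I|\times q$ standard Gaussian matrix $\Gamma$. Let $\Sigma'$ be the covariance of $z$ when $y$ is standard normal and
$$u\mid y\sim N\big(q^{-1/2}\Lambda_\epsilon^{1/2}\Gamma y,\ I-\Lambda_\epsilon\big).$$
The conditional covariance of $z_{\mathcal I}$ given $z_O$ is now $V^{1/2}(I-\Lambda_\epsilon)V^{1/2}$. Inverting it gives
$$(\Sigma'^{-1})_{\mathcal{II}}=\Omega_{\mathcal{II}}+B_\epsilon.\tag{A.3}$$

*Conditions (a) and (b).* Since $\mathbb E\|\Gamma\|\le2\sqrt p$, the event $\mathcal G=\{\|\Gamma\|\le2\sqrt p/\zeta\}$ has probability at least $1-\zeta$. On $\mathcal G$, the covariance of $(u,y)$ is within $1/3$ of the identity in spectral norm for small $\lambda$. This gives (a).

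Let $N_\epsilon=B\circ(VB_\epsilon V)$, which is positive semidefinite. Because $\mathbb EB_\epsilon=\operatorname{diag}(B)$,
$$\mathbb E\operatorname{tr}N_\epsilon=\operatorname{tr}\{\operatorname{diag}(B)V\operatorname{diag}(B)V\}\le\kappa^2\lambda^2p/n^2 .$$
For $e=\{i,j\}\in T'$, define
$$\mathcal E_{e,\sigma}=\big\{\sigma\epsilon_i\epsilon_jB_e<0,\ \ \operatorname{tr}N_\epsilon\le\kappa^2\lambda^2p/(\zeta n^2)\big\}.$$
This event has probability at least $\frac12-\zeta\ge\frac14$. Condition (b) follows from (A.3) and $|\Omega_e|\le|B_e|$.

*Condition (c).* Let $Y$ be the $q\times n$ matrix of sampled vectors $y$, and put $\Xi=Y^\top Y/q-I_n$. We have $\mathbb E\|\Xi\|_F^2=n(n+1)/q$ and $\mathbb E\|\Xi\|\le C(1+n/q)$. Hence, with probability at least $1-\zeta$,
$$\|\Xi\|_F^2\le Cn^2/p,\qquad\|\Xi\|\le C(1+n/p).$$
Fix such a $Y$. After $\Gamma$ is integrated out, the sampled vectors $u$ are jointly $N(0,I+\Lambda_\epsilon\otimes\Xi)$, and $\|\Lambda_\epsilon\otimes\Xi\|\le\frac12$ for small $\lambda$.

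The eigenvalues of $\Lambda_\epsilon\Lambda_{\epsilon'}\otimes\Xi^2$ lie in $[0,\frac14]$. The kernel (A.1) is therefore at most
$$\exp\{\|\Xi\|_F^2\operatorname{tr}(\Lambda_\epsilon\Lambda_{\epsilon'})\}\le\exp\{\|\Xi\|_F^2\,\epsilon^\top N_{\epsilon'}\epsilon\}.$$
For $N\succeq0$ with $\operatorname{tr}N\le\frac14$, Gaussian linearization and $\cosh t\le\exp(t^2/2)$ give
$$\mathbb E\exp(\epsilon^\top N\epsilon)\le\det(I-2N)^{-1/2}\le1+2\operatorname{tr}N .$$
For $\epsilon'\in\mathcal E_{e,\sigma}$, the matrix $N=\|\Xi\|_F^2N_{\epsilon'}$ has trace at most $C\lambda^2$. Conditioning $\epsilon$ on $\mathcal E_{e,\sigma}$ multiplies the mean of the nonnegative variable $\exp(\epsilon^\top N\epsilon)-1$ by at most four. Thus $\chi^2\le C\lambda^2$ for the conditioned mixture.

The law of $Y$ is the same under all models. For small $\lambda$, the law of the sample given $\mathcal E_{e,\sigma}$ is therefore within $2\zeta$ in total variation of its law under $\Sigma$. This proves (c) with $2\zeta$ in place of $\zeta$.

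Applying Lemma A.5 to $T'$ and restoring the removed edges gives the bound $2\alpha+16\zeta+4\zeta=3\alpha$. ∎

### A.5 Proof of Corollary 4.1

For the lower bound, apply Theorems 4.1 and 4.2 to the proposal $(\Omega,F)$, where $F$ attains $\Pi_{C,\alpha/12}(\Omega)$.

For the upper bounds, fix a safe procedure and put
$$\pi_e=\mathbb E\big[\mathbf 1\{e\in\widehat E\}\,|E|/\max(|\widehat E|,|E|)\big]\in[0,1].$$
Since $\mathrm{FDP}\ge(1-|E|/|\widehat E|)_+$, the power is at most $\alpha+|E|^{-1}\sum_{e\in E}\pi_e$. By Theorem 4.3, $\sum_{e\in T}\pi_e\le3\alpha|E|$ for every $T\subseteq E$ covered by a mask at scale $c$. Taking the largest such $T$ proves the last claim.

Now let $F=\{e\in E:\pi_e\ge\alpha^{1/3}\}$. The power is at most $|F|/|E|+2\alpha^{1/3}$, and any mask covers at most $3\alpha^{2/3}|E|$ edges of $F$. So either $|F|<\alpha^{1/3}|E|$ or $\mu_c(\Omega,F)\le3\alpha^{1/3}$. Both cases give the stated bound. ∎

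### A.6 Proof of Theorem 4.4

(i) Work on the events of Lemmas A.1 and A.4. Their intersection has probability at least $1-3\alpha/4$ for $p\ge p_0$.

An edge of $E_\theta\setminus F$ causes an error of at least $\theta/2$ in $\check\Omega$ or $\widetilde\Omega$. There are at most $Cps\rho^2/\theta^2$ such edges, which is at most $\alpha|E_\theta|/4$ when the constant in (i) is large. The degrees of $F$ are at most $s$. Hence $ps/16\le m\le ps$ and $\|\mathbf d\|_2\le s\sqrt p$.

By Lemmas A.1 and A.2, the right side of (3.1), divided by $m$, is at most
$$C\Big(\frac{\rho^2}{\theta^2}+\frac1{n\theta^2\sqrt{ps}}+\frac{s\rho^2}\theta+\frac1{n\theta}\Big).$$
Since $2\theta|E_\theta|\le pM$, we have $s\theta\le4M$, so the third term is at most a constant times the first. The display is therefore at most $\alpha/2$, and $F$ is reported.

(ii) Given a graph with degrees at most $s-1$, let $\Theta=I+\theta\,\mathrm{Adj}$ and let the target be $N(0,\Theta^{-1})$. Its inverse correlation matrix is $\Omega=D\Theta D$, where $1\le D_{ii}^2\le1/(1-s\theta)$. As $s\theta\le\frac14$, this gives
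$$\Sigma\in\mathcal C(2),\qquad\|\Omega\|_1\le2,\qquad\|\Omega-I\|_1\le3s\theta,\qquad\theta\le|\Omega_e|\le2\theta\ \text{ on edges}.$$
Studies outside $\mathcal A$ are taken to be standard normal. By hypothesis, $\theta$ is at most $4c$ times one of
$$\frac1n,\qquad\frac1{\sqrt n(ps)^{1/4}},\qquad\sqrt{\frac{\log p}{\max(n,n_{\mathcal A})}},\qquad\sqrt{\frac{\log p}n}\wedge\frac hs .$$

*First two cases.* Use $\lfloor p/s\rfloor$ disjoint $s$-cliques, which have at least $ps/8$ edges. Give the informative studies the law of the target. The block diagonal matrix with all entries $1/\max(n,s)$ on each clique is an indirect mask, and $n^{-1/2}(ps)^{-1/4}\mathrm{Adj}$ is a direct mask. One of them covers every edge, so Corollary 4.1 bounds the power by $4\alpha$.

*Last two cases.* Put $b=s-1$ and $g=\lfloor p/(2b)\rfloor$. Form $b$ left groups and $b$ right groups of $g$ nodes each. Join every left group to every right group by an independent uniform perfect matching. The resulting graph has $m=gb^2\ge ps/8$ edges.

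One observation has Kullback–Leibler divergence at most $m\theta^2$ from $N(0,I)$. In the third case, give the informative studies the law of the target. In the fourth case, make them standard normal, which is allowed because $6s\theta\le h$. Either way, the mutual information between the graph and the data is at most $32c^2m\log p$.

Any $t$ given pairs are all edges with probability at most $(3/g)^t$, because $g!/(g-k)!\ge(g/3)^k$ for $k\le g$. For a fixed set $S$ of at most $2m$ pairs, it follows that
$$\mathbb E(1+g)^{|S\cap E|}=\sum_{S'\subseteq S}g^{|S'|}\,\mathbb P(S'\subseteq E)\le4^{2m}.$$
The Donsker–Varadhan inequality now gives
$$\log(1+g)\ \mathbb E\big[|\widehat E\cap E|\,\mathbf 1\{|\widehat E|\le2m\}\big]\le32c^2m\log p+3m .$$
Safety gives $\mathbb P(|\widehat E|>2m)\le2\alpha$, and $1+g\ge\sqrt p/2$. For small $c$ and large $p_0$, the average power is therefore at most $4\alpha$. ∎

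### A.7 Proofs for the examples

**Proof of Corollary 5.1.** A direct mask has at most $1/(n^2t^4)$ pairs with $|H_e|\ge t$. By Markov's inequality and Corollary 4.1, the first claim follows once we show that $\sum_{e\in E}|H_e|\le Cbm$ for every indirect mask.

In cases (a) and (b), this follows from $|H_e|\le1$ and $\sum_{e\in E}|H_e|\le\|\mathbf d\|_2\sqrt p/(2n)$, where $\mathbf d$ is the degree vector of $E$. In (a) we use $\|\mathbf d\|_2^2\le2md$. In (b) we use $\|\mathbf d\|_2\le2d\sqrt p$ and $m\ge pd/2$.

In case (c), let $k=\lceil\log n\rceil$ and let $S$ be the adjacency matrix signed according to $H$. Every closed walk of length $2k$ lies in a tree, so $\operatorname{tr}S^{2k}\le p(4d)^k$. The eigenvalues of $H$ lie in $[0,1]$ and sum to at most $p/n$. Hölder's inequality for Schatten norms gives
$$2\sum_{e\in E}|H_e|=\operatorname{tr}(SH)\le2\sqrt d\,p^{1/(2k)}(p/n)^{1-1/(2k)}\le\frac{4p\sqrt d}n .$$

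For the second claim we exhibit masks that cover all edges. The matrix $n^{-1/2}m^{-1/4}\mathrm{Adj}$ is a direct mask in cases (b) and (c), and in case (a) after division by $\sqrt d$. The following are indirect masks whose entries on edges are at least a constant times $b$:

- in (a), $b\{\operatorname{diag}(\mathbf d)+\mathrm{Adj}\}/(2d)$;
- for cliques, the block diagonal matrix with all entries $1/n$ in each block;
- for the band, the Fejér matrix with entries $(1-|i-j|/(2d))_+/(2n)$;
- in (c), $(I+\mathrm{Adj}/\sqrt d)^2/(4n)$.

Use the mask that corresponds to the larger term of $\theta_E$, and apply the last claim of Corollary 4.1. ∎

**Proof of Proposition 5.1.** Match the $\lfloor p/3\rfloor$ pairs uniformly at random to equally many isolated nodes. In the alternative model, each matched node has correlation $\sqrt\theta$ with both members of its pair. The two members are then conditionally independent, so every original edge is absent. The graph is a union of two-step paths, and the correlation matrix lies in $\mathcal C(2)$.

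The standardized sum of a pair has squared correlation $t=2\theta/(1+\theta)$ with its matched node, and the difference is unaffected. By (A.1), the kernel for two matchings is $\prod(1-t^l)^{-n}$, where $l$ runs over the cycle lengths of their relative permutation.

The cycle counts $C_l$ of a uniform permutation satisfy $\mathbb E\prod_l\binom{C_l}{k_l}\le\prod_ll^{-k_l}/k_l!$. Expanding the product gives
$$1+\chi^2\le\exp\sum_{l\ge1}\frac{(1-t^l)^{-n}-1}l\le\exp\sum_{l\ge1}2nt^l\le\exp(8n\theta)\le1+16n\theta .$$
The total variation distance is thus at most $2\sqrt{n\theta}$.

Keep the law of the auxiliary data fixed. The ratio $|\widehat E\cap E|/\max(|\widehat E|,1)$ has mean at most $\alpha$ under each alternative, and hence at most $\alpha+2\sqrt{n\theta}$ under the target. Adding the target's false discovery rate gives the bound on $\mathbb P(\widehat E\ne\emptyset)$. ∎

### A.8 Proof of useful lemmas

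**Proof of Lemma A.1.** We first show that $\operatorname{Var}(\xi^\top N\xi)\le7\kappa^3\|N\|_F^2$ for $\xi=\operatorname{sign}(z)$. We may assume that $N$ is symmetric with zero diagonal.

The matrix $\frac2\pi\arcsin\Sigma$ is a convex combination of entrywise powers of $\Sigma$, each of norm at most $\kappa$ by Schur's inequality. Hence $\mathbb E\|N\xi\|_2^2\le\kappa\|N\|_F^2$.

Following Barber and Kolar (2018), write $z=y+\kappa^{-1/2}g$, where $g$ is standard normal and $y\sim N(0,\Sigma-I/\kappa)$ is independent of $g$. Given $y$, the $\xi_i$ are independent with means $\nu_i=2\Phi(\sqrt\kappa y_i)-1$. The Efron–Stein inequality bounds the mean conditional variance by $4\mathbb E\|N\xi\|_2^2\le4\kappa\|N\|_F^2$. The Gaussian Poincaré and Jensen inequalities give
$$\operatorname{Var}(\nu^\top N\nu)\le\kappa\cdot\tfrac{8\kappa}\pi\,\mathbb E\|N\nu\|_2^2\le\tfrac8\pi\kappa^3\|N\|_F^2 .$$
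This proves the claim. The covariance operator of $Z_t$ thus has norm at most $\Lambda=18\kappa^3$.

Each form $q_j$ is given by a positive semidefinite operator on matrices. Since $\|\widetilde\Omega\|\le\kappa^2$, $|J_{ij}|\le1$ and $\|W\|_F\le\kappa^4$, the Hilbert–Schmidt norms of these operators are at most $\sigma_1=\kappa^8$ and $\sigma_2=\kappa^8\sqrt p$. The statistic $\widehat Q_j$ is unbiased for $Q_j$, and the Hoeffding decomposition gives
$$\operatorname{Var}\widehat Q_j\le\frac{4\Lambda\sigma_jQ_j}r+\frac{4\Lambda^2\sigma_j^2}{r^2}.$$
By Chebyshev's inequality, with probability at least $1-\alpha/4$,
$$|\widehat Q_j-Q_j|\le\frac{Q_j}2+\frac{16\Lambda\sigma_j}{r\alpha}=\frac{Q_j+a_j}2 .$$
A union bound over $j=1,2$ completes the proof. ∎

**Proof of Lemma A.2.** Let $G=\Sigma-\widetilde\Sigma$. Direct multiplication gives the identity that underlies debiased precision matrix estimators (Janková and van de Geer, 2015):
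$$\Omega=\widetilde\Omega-\widetilde\Omega G\widetilde\Omega+\widetilde\Omega G\Omega G\widetilde\Omega .$$
By Taylor's theorem for the sine, $G=J\circ U+R$ with $|R_{ij}|\le U_{ij}^2/2$. Let $D$ be diagonal with $D_{kk}=\|U_k\|_2^2/2$. Since $\|U_k\|_2\le\frac\pi2(\|\Sigma_k\|_2+\|\widetilde\Sigma_k\|_2)\le\pi\kappa$, we have $\|D\|\le5\kappa^2$. Diagonal dominance gives $-D\preceq R\preceq D$, and the Cauchy–Schwarz inequality in each row gives $R^2\preceq\|D\|D$.

Put
$$A=\widetilde\Omega(J\circ U)\widetilde\Omega,\qquad B^+=\widetilde\Omega(G\Omega G+D-R)\widetilde\Omega,\qquad B^-=\widetilde\Omega D\widetilde\Omega .$$
These matrices give the stated decomposition, and $B^\pm\succeq0$. As $\|G\|\le\kappa^2$, all three have spectral norm at most $L$.

By definition, $\sum_Fv_eA_e^2=Q_1$ and $Q_2=\operatorname{tr}\{W(J\circ U)^2\}+2\operatorname{tr}(WD)$. Therefore $\sum_iw_iB^-_{ii}=\operatorname{tr}(WD)\le Q_2$. Since $G^2\preceq2(J\circ U)^2+10\kappa^2D$, we also have
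$$\sum_iw_iB^+_{ii}\le\kappa\operatorname{tr}(WG^2)+2\operatorname{tr}(WD)\le6\kappa^3Q_2\le LQ_2 .$$

Finally, the off-diagonal entries of $\Sigma$ and $\widetilde\Sigma$ are at most $1-\kappa^{-2}$ in absolute value, and $\arcsin$ is $\kappa$-Lipschitz on that range. Hence $\|U\|_F\le\kappa\|G\|_F\le\kappa^4\|\widetilde\Omega-\Omega\|_F$, which gives the bounds on $Q_1$ and $Q_2$. ∎

**Proof of Lemma A.3.** The set $\mathcal K'=\{H\in\mathcal K:\mathcal N(H)>2\beta m\}$ is compact, because $\mathcal N$ is integer valued and upper semicontinuous. If it is empty, any $u$ works. Otherwise let $z$ be the point of least norm in the convex hull of $\chi(\mathcal K')$. Write $z=\mathbb E\chi(H)$ for a random $H\in\mathcal K'$.

Delete from $H$ every coordinate $k$ with $\chi_k(H)>2z_k/\beta$. For the first choice of $\mathcal K$ this sets a symmetric pair of entries to zero, and for the second it sets a row and a column to zero. The result $H'$ lies in $\mathcal K$ and has $\|\chi(H')\|_2\le2\|z\|_2/\beta$.

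By Markov's inequality, each pair of $F$ is affected with probability at most $\beta$. So $\mathcal N(H')>\beta m$ for some outcome, and the hypothesis forces $\|z\|_2>\beta R/2$. Take $u=z/\|z\|_2$. Minimality of $z$ gives $\langle u,\chi(H)\rangle\ge\|z\|_2>\beta R/2$ for all $H\in\mathcal K'$. ∎

**Proof of Lemma A.4.** Let $\Sigma^{\mathcal A}=\sum_{k\in\mathcal A}(n_k/n_{\mathcal A})\Sigma^{(k)}$ and $\Delta=\Omega\Sigma^{\mathcal A}-I$.

Changing one observation changes an entry of $\widehat S^{\mathcal A}$ by at most $2\pi/n_{\mathcal A}$. Kendall's tau in study $k$ has variance at most $2/n_k$, so the bias of an entry is at most $\pi^2|\mathcal A|/(4n_{\mathcal A})\le3/\sqrt{n_{\mathcal A}}$. McDiarmid's inequality and a union bound give $\|\widehat S^{\mathcal A}-\Sigma^{\mathcal A}\|_{\max}\le\lambda_{\mathcal A}$ with probability at least $1-p^{-3}$. The same argument gives $\|\widehat S-\Sigma\|_{\max}\le\lambda_0$ with the same probability.

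On these events $(\Omega_j,\Delta^\top\mathbf e_j)$ is feasible, so the solution $(\omega,g)$ has $\|g\|_1\le h$. Put $u=\omega-\Omega_j$ and $z=\Sigma^{\mathcal A}\omega-\mathbf e_j-g$. Then
$$u=\Omega(\Sigma\omega-\mathbf e_j)=\Omega z+(\Omega g-\Delta\omega).$$
The constraints give $\|u\|_\infty\le2M^2\lambda_0$, $\|\Omega z\|_\infty\le2M^2\lambda_{\mathcal A}$ and $\|\Omega g-\Delta\omega\|_1\le2Mh$.

The vector with entries $(|u_i|-2M^2\lambda_{\mathcal A})_+$ thus has $\ell_1$ norm at most $2Mh$ and entries at most $C\delta_n$. Its squared Euclidean norm is at most $Ch\delta_n$. Together with the bound on $\|u\|_\infty$, this gives $\|u_S\|_2\le C\sqrt s\rho$ for every index set $S$ with $|S|\le2s$.

Take $S$ to be the union of the supports of $\check\Omega_j$ and $\Omega_j$. Since $\check\Omega_j$ is a best $s$-sparse approximation of $\omega_S$, we get $\|\check\Omega_j-\Omega_j\|_2\le2\|u_S\|_2$. Summing over $j$ proves the bound for $\check\Omega$.

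The projection in Step 2 does not increase the distance to $\Omega$. The rescaling has $\|D\|\le\sqrt\kappa$ and
$$\|D-I\|_F\le\|\overline\Omega^{-1}-\Sigma\|_F\le\kappa^2\|\overline\Omega-\Omega\|_F ,$$
which proves the bound for $\widetilde\Omega$. ∎
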